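\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\g}{\mathrm{g}_b}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}

\title{A short proof of the recursive scheme for\\
fully connected $Q$-Ising neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
By a second-moment argument we determine the limiting distribution of the
local field of a fully connected $Q$-Ising network, for any finite $Q$,
after any fixed number of parallel updates at zero temperature. The
extensively many patterns have independent, identically distributed, centred
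entries, and the initial state is correlated with one of them. The feedback
is obtained from a single identity, which writes the pattern matrix as a
cavity operator plus its adjoint. For the first three updates this proves the
recursive scheme of Boll\'e, Jongen and Shim. At later times it proves that
scheme with the additional response terms predicted by generating functional
calculations. We show that the first of these terms never vanishes.
\end{abstract}

\section{Introduction}

In extremely diluted asymmetric networks and in layered networks a neuron
does not feel its own past, and the noise in its local field is Gaussian at
every time step \cite{DGZ,DKM}. A fully connected network behaves
differently. Each neuron changes every residual overlap slightly, and these
changes return to it as a contribution of order one. For $Q=2$ this feedback
has been studied since the eighties \cite{GDM,PZ}.

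For general $Q$, Boll\'e, Jongen and Shim \cite{BJS} derived a recursive
scheme by a signal-to-noise argument. Their main result is that, at any time
$t$, the limiting local field is the sum of a signal, a discrete feedback and
a Gaussian noise,
\begin{equation}\label{eq:intro}
 h(t)=\xi\,m(t)+\alpha\sum_{\tau<t}K(t,\tau)\,\sigma(\tau)
      +\cN(0,\alpha AD(t)),
\end{equation}
where the main overlap $m$, the kernel $K$ and the variance $D$ of the
residual overlaps can be calculated recursively. Their kernel is a product of
susceptibilities, $K(t,\tau)=\chi(\tau)\cdots\chi(t-1)$. It was later found
\cite{BBV}, by comparison with the non-rigorous generating functional method
\cite{GDM,C}, that this product omits some terms from the fourth update
onwards. The kernel should be $K=(1-G)^{-1}$, with $G$ the full response
matrix, and $D$ changes accordingly. We prove the result for all $t$ in this
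corrected form. We also prove that the original form holds for the fields
$h(0),h(1),h(2)$ and fails for $h(3)$, so the correction cannot be avoided.

The closest rigorous results known to us concern approximate message passing
and general first-order iterations. Gaussian matrices can be treated by
conditioning \cite{B,BM}; for discontinuous nonlinearities see \cite{Y,RTA}.
Discrete entries, such as ours, require more. One route expands polynomial
iterations in diagrams \cite{BLM,WZF,JP}. A second compares with the Gaussian
case by bounding higher derivatives of the trajectory with respect to the
matrix entries \cite{CL,H,DK}. The third, and the nearest to ours, is the
cavity method \cite{MPV}, made rigorous in different settings in
\cite{CT,BHX,DGPZ}. In particular, Dandi, Gamarnik, Pernice and Zdeborov\'a
\cite{DGPZ} obtain the mean-field equations for Lipschitz nonlinearities and
subgaussian entries. They use moment bounds on derivatives of every order and
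a Lindeberg replacement.

The present proof does not differentiate the trajectory, expand it in
diagrams, or compare it with a Gaussian network. We calculate only the scalar
product of the feedback with a test vector, which takes one application of
the Cauchy--Schwarz inequality. We then choose the error itself as the test
vector. The calculation is continuous in mean square, so it covers the
discontinuous gain function as well. The only limit theorems used are the law
of large numbers and Lyapunov's central limit theorem (CLT) for independent
variables.

Several ingredients have precedents. The stability of cavity fields under the
removal of a further vertex is used by Chen and Tang \cite{CT}, and control
of such removals by the operator norm is usual in leave-one-out arguments
(cf.~\cite{BHX}). The splitting of a matrix--vector product into a Gaussian
part and a regression term appears in \cite{Y} and, for diagrams, in
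\cite{JP}. It parallels the creation and annihilation operators of free
probability \cite{VDN}. The influences used below are of Efron--Stein type
\cite{ES}, and a cancellation related to (\ref{eq:key}) occurs in
\cite[eq.~(18)]{DGPZ}. Our contribution is the argument of
Lemmas~\ref{l:closed} and~\ref{l:dual}, which replaces the estimates on
derivatives and diagrams.

Section~\ref{s:model} fixes the model. In Section~\ref{s:scheme} we derive
the scheme for a general time step. In Section~\ref{s:steps} we write out the
first steps and compare them with \cite{BJS}. Section~\ref{s:end} comments on
the scope of the result.

\section{The model}\label{s:model}

The neurons $i\in\Lambda=\{1,\dots,N\}$ take values in
$\cS=\{-1=s_1<\dots<s_Q=1\}$, where $Q\ge2$. There are $p$ patterns, with
$p/N\to\alpha\in(0,\infty)$. Their entries $\xi_i^\mu\in\cS$ are independent
and have a common law, not depending on $N$, with mean zero and variance
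$A>0$. The Hebb couplings and the parallel dynamics are
\[
 J_{ij}=\frac1{NA}\sum_{\mu=1}^p\xi_i^\mu\xi_j^\mu,\qquad
 h_i(t)=\sum_{j\ne i}J_{ij}\sigma_j(t),\qquad
 \sigma_i(t+1)=\g(h_i(t)).
\]
The gain function, with parameter $b>0$, is the staircase
\begin{equation}\label{eq:gain}
 \g(y)=s_1+\sum_{k=1}^{Q-1}(s_{k+1}-s_k)\mathbf 1\{y>\theta_k\},
 \qquad \theta_k=b(s_k+s_{k+1}).
\end{equation}
The convention at the thresholds $\theta_k$ will play no role.

The pairs $x_i=(\xi_i^1,\sigma_i(0))\in\cS^2$ are independent copies of a
fixed pair $x_*=(\xi_*,\sigma_*(0))$. They are independent of the
non-condensed patterns $\mu\in\cP'=\{2,\dots,p\}$, and
\[
 \E[\sigma_*(0)]=0,\qquad \E[\sigma_*(0)^2]=a_0>0,\qquad
 \E[\xi_*\sigma_*(0)]=Am_0 .
\]
The quantities of interest are the main overlap, the activity and the
residual overlaps,
\begin{gather*}
 m_\Lambda(t)=\frac1{NA}\sum_i\xi_i^1\sigma_i(t),\qquad
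 a_\Lambda(t)=\frac1N\sum_i\sigma_i(t)^2,\\
 r_\Lambda^\mu(t)=\frac1{A\sqrt N}\sum_i\xi_i^\mu\sigma_i(t)
 \qquad(\mu\in\cP').
\end{gather*}
All limits are taken as $N\to\infty$ with $t$ fixed.

\section{General dynamical scheme}\label{s:scheme}

We regard $\Lambda$ and $\cP'$ as the two sides of a vertex set
$\cV=\Lambda\sqcup\cP'$. Let $W$ be the symmetric matrix on $\cV$ with
$W_{i\mu}=W_{\mu i}=\xi_i^\mu/\sqrt{AN}$ and with zeros within each side. A
vector given on one side is extended by zero to the other, and is called a
neuron vector or a pattern vector. Then
\begin{equation}\label{eq:field}
 \sqrt A\,r_\Lambda^\mu(t)=(W\sigma(t))_\mu,\qquad
 h_i(t)=\xi_i^1m_\Lambda(t)+(W^2\sigma(t))_i-\alpha_i\sigma_i(t),
\end{equation}
where $\alpha_i=(NA)^{-1}\sum_{\mu=1}^p(\xi_i^\mu)^2\to\alpha$ in $L^2$. So
we have to find out how $W$ acts on vectors that depend on $W$.

\subsection{Cavity fields}

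The variables \emph{at} a neuron $i$ are $x_i$ and $(\xi_i^\mu)_{\mu\in\cP'}$.
The variables at a pattern $\mu$ are $(\xi_i^\mu)_{i\in\Lambda}$. Let $\E_v$
denote integration over the variables at $v\in\cV$, and put
$\Delta_v=1-\E_v$. These operators are commuting orthogonal projections in
$L^2$.

A \emph{vector} will mean a sequence, indexed by $N$, of $\R^\cV$-valued
functions of these variables, with entries bounded by a fixed power of $N$.
We write
\[
 \langle e,f\rangle=\frac1N\sum_{v}\E[e_vf_v],\qquad
 \|f\|^2=\langle f,f\rangle,\qquad
 f\simeq f'\ \text{ if }\ \|f-f'\|\to0 .
\]
The \emph{cavity operator} $T$ is defined by
\[
 (Tf)_v=\sum_w W_{vw}\,\E_vf_w .
\]
The coefficients $\E_vf_w$ do not involve row $v$ of $W$. The nonzero entries
of that row are independent and centred, with variance $1/N$. Hence
\begin{equation}\label{eq:iso}
 \E[(Te)_v(Tf)_v]=\frac1N\sum_{w\text{ opposite to }v}\E[e_w\,\E_vf_w],
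\end{equation}
and in particular $\E[(Tf)_v^2]\le\|f\|^2$. For a large enough constant $L$,
with $L^2\ge|\cV|/N$, we therefore have the first of the bounds
\begin{equation}\label{eq:bdd}
 \|Tf\|\le L\|f\|,\qquad \|Wf\|\le L\|f\|+O(1/N).
\end{equation}
The second follows from the usual net argument \cite[Sec.~4.4]{V}. The unit
spheres of the two sides have $\frac14$-nets with at most $9^N$ and $9^p$
points, and $\|W\|_{\rm op}$ is at most twice the maximum of
$|\sum y_iW_{i\mu}y'_\mu|$ over these nets. Hoeffding's inequality gives
$\Pr(\|W\|_{\rm op}>L)\le2\cdot9^{N+p}\exp(-ANL^2/8)$. For large $L$ this is
exponentially small, while the entries of $Wf$ are polynomially bounded. The
term $O(1/N)$ depends on $f$ only through the bound on its entries.

A vector is \emph{equivariant} if relabelling the neurons or the
non-condensed patterns relabels its entries in the same way. Its entries on
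each side are then identically distributed. An equivariant vector $f$ is
called
\begin{itemize}
\item \emph{stable} if $\|f\|$ and the total influence
 $I(f)=\sum_v\|\Delta_vf\|^2$ are bounded in $N$;
\item \emph{regular} if for every $\varepsilon>0$ there is a stable $f'$ with
 $\limsup\|f-f'\|\le\varepsilon$.
\end{itemize}
The vectors $\xi^1$ and $\sigma(0)$ are stable, with $I\le1$. For stable $f$,
equivariance gives $\|\Delta_vf\|^2\le I(f)/\min(N,p-1)$. Since $\Delta_v$ is
a contraction, it follows that
\begin{equation}\label{eq:small}
 \|f\|=O(1)\quad\text{and}\quad\max_v\|\Delta_vf\|\to0
 \qquad\text{for regular }f.
\end{equation}

\begin{lemma}\label{l:closed}
Regularity is preserved by restriction to a side, by applying a fixed
Lipschitz function entrywise to finitely many vectors, and by the operators
$W$ and $T$.
\end{lemma}

\begin{proof}
These operations preserve equivariance and, by (\ref{eq:bdd}), are continuous
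for the seminorm $\limsup\|\cdot\|$. So it is enough to check that they
preserve stability. This is clear for restriction. If $F$ is Lipschitz, then
$\Delta_v$ annihilates $F(\E_vf^1,\dots,\E_vf^n)$, whence
\[
 \|\Delta_vF(f^1,\dots,f^n)\|^2\le
 \mathrm{Lip}(F)^2\sum_{l}\|\Delta_vf^l\|^2 ,
\]
and we sum over $v$.

Let $B$ be $W$ or $T$. Let $B_v$ be the same operator with all entries of $W$
outside row and column $v$ replaced by zero. The vector $(B-B_v)\E_vf$ does
not involve the variables at $v$, so
\[
 \|\Delta_vBf\|\le\|B\Delta_vf\|+\|B_v\E_vf\| .
\]
The entry of $B_v\E_vf$ at $v$ is $(Tf)_v$. Its entry at $w\ne v$ is
$W_{wv}\E_vf_v$ or $W_{wv}\E_w\E_vf_v$, which has second moment at most
$\E[f_v^2]/N$. Thus $\sum_v\|B_v\E_vf\|^2\le\|Tf\|^2+L^2\|f\|^2$, and
(\ref{eq:bdd}) gives
$I(Bf)^{1/2}\le L\,I(f)^{1/2}+\sqrt2L\|f\|+o(1)$.
\end{proof}

The next lemma is the central step. It says that, on regular vectors, $W$
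acts as $T$ plus the adjoint of $T$.

\begin{lemma}\label{l:dual}
Let $f$ and $q$ be regular, and suppose that
$\langle Te,f\rangle-\langle e,q\rangle\to0$ for every regular $e$. Then
$Wf\simeq Tf+q$.
\end{lemma}

\begin{proof}
Neither $\E_we_v$ nor $\E_vf_w$ involves $W_{vw}$, so
$\E[W_{vw}(\E_we_v)(\E_vf_w)]=0$. Expanding the product on the right below,
we obtain the exact identity
\begin{equation}\label{eq:key}
 \langle e,Wf\rangle-\langle e,Tf\rangle-\langle Te,f\rangle
 =\frac1N\sum_{v,w}\E\bigl[W_{vw}(\Delta_we_v)(\Delta_vf_w)\bigr].
\end{equation}
Since $|W_{vw}|\le(AN)^{-1/2}$, the Cauchy--Schwarz inequality bounds the
right side in absolute value by $\sqrt{I(e)I(f)/(AN)}$. The left side
therefore tends to zero for stable $e,f$ and, by (\ref{eq:bdd}), also for
regular $e,f$. Hence $\langle e,Wf-Tf-q\rangle\to0$ for every regular $e$. By
Lemma~\ref{l:closed} we may take $e=Wf-Tf-q$.
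\end{proof}

\subsection{The Gaussian part}

Under $\E_v$ the cavity field $(Tf)_v$ is a sum of independent terms, so the
ordinary CLT applies to it.

\begin{lemma}\label{l:clt}
Let $f(0),\dots,f(t)$ be regular vectors on one side whose entries have
bounded fourth moments. Suppose that
$N^{-1}\sum_wf_w(\tau)f_w(\tau')\to\Sigma(\tau,\tau')$ in probability, with
$\Sigma$ non-random. For $v$ in the opposite side $U$ put
$z_v=((Tf(\tau))_v)_{\tau\le t}$, and let $\eta\sim\cN(0,\Sigma)$ be
independent of $x_*$. Then $\E|z_v|^4$ is bounded, and
\begin{equation}\label{eq:clt}
 \E_vF(x_v,z_v)\to\E F(x_*,\eta),\qquad
 \frac1{|U|}\sum_{v\in U}F(x_v,z_v)\to\E F(x_*,\eta)
\end{equation}
in $L^1$, for every measurable $F$ on $\cS^2\times\R^{t+1}$ that grows at
most quadratically and is almost surely continuous at $(x_*,\eta)$. If
$U=\cP'$, the argument $x$ is omitted.
\end{lemma}

\begin{proof}
Fix $v$ and write $z_v=\sum_wW_{vw}c_w$ with $c_w=(\E_vf_w(\tau))_\tau$.
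Under $\E_v$ the $c_w$ are constants, and the summands are centred and
independent of each other and of $x_v$. Expanding the fourth power gives
$\E_v|z_v|^4\le\mathrm{const}\,(N^{-1}\sum_w|c_w|^2)^2$, which has bounded
mean. The covariance $N^{-1}\sum_wc_wc_w^{\mathsf T}$ tends to $\Sigma$ in
probability, by (\ref{eq:small}). The Lyapunov sum
$\sum_w\E_v|W_{vw}c_w|^4$ has mean $O(1/N)$. Applying the CLT along
subsequences on which these two quantities converge almost surely, we get the
first limit in (\ref{eq:clt}) for bounded Lipschitz $F$.

For such an $F$, subtract a constant so that $\E F(x_*,\eta)=0$. The vector
$\varphi=(F(x_v,z_v))_{v\in U}$ is regular by Lemma~\ref{l:closed}, applied
to a Lipschitz extension of $F$. By equivariance its average $\bar\varphi$
over $U$ satisfies
\[
 \E[\bar\varphi^2]=\E[\bar\varphi\,\varphi_v]
 =\E[\bar\varphi\,\E_v\varphi_v]+\E[\varphi_v\,\Delta_v\bar\varphi].
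\]
The first term tends to zero by the first limit, and the second by
(\ref{eq:small}). This is the second limit.

A bounded, almost surely continuous $F$ lies between two bounded Lipschitz
functions whose means at $(x_*,\eta)$ are arbitrarily close, so
(\ref{eq:clt}) extends to it. Finally, truncating a general $F$ at height $R$
changes the left sides of (\ref{eq:clt}) by at most
$\E[F(x_v,z_v)^2]/R=O(1/R)$ in $L^1$.
\end{proof}

\subsection{The feedback}

By (\ref{eq:field}), one update multiplies by $W$ twice. We calculate the
feedback for each of the two multiplications.

\begin{lemma}\label{l:feed}
{\rm(a)} If $f$ is a regular neuron vector, then $WTf\simeq T^2f+\alpha f$.

{\rm(b)} In Lemma~\ref{l:clt}, let $U=\Lambda$, let $\Sigma$ be invertible
and let $F$ be bounded. Then the neuron vector $\varphi=(F(x_i,z_i))_i$ is
regular, and
\[
 W\varphi\simeq T\varphi+\sum_{\tau\le t}\gamma_\tau f(\tau),\qquad
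 \gamma=\Sigma^{-1}\E[\eta\,F(x_*,\eta)].
\]
\end{lemma}

\begin{proof}
(a) For regular $e$, eqs.~(\ref{eq:iso}) and (\ref{eq:small}) give
\[
 \langle Te,Tf\rangle=\frac1N\sum_{\mu\in\cP'}\langle e,\E_\mu f\rangle
 =\alpha\langle e,f\rangle+o(1).
\]
Apply Lemma~\ref{l:dual} to $Tf$.

(b) Suppose first that $F$ is smooth and compactly supported in $z$. Then
$\varphi$ is regular by Lemma~\ref{l:closed}, and Gaussian integration by
parts gives $\gamma=\E\nabla_zF(x_*,\eta)$. Fix a neuron $i$. For regular
$e$, equivariance gives
\[
 \langle Te,\varphi\rangle=\E[(Te)_i\varphi_i]=\langle e,q'\rangle,
 \qquad q'_\mu=N\,\E_i[W_{i\mu}F(x_i,z_i)].
\]
Write $z_i=\sum_\mu W_{i\mu}c_\mu$ as before. Expand $F$ to first order about
$z_i-W_{i\mu}c_\mu$, which does not involve $W_{i\mu}$. The term of order
zero drops out, and moving the argument of the gradient back to $z_i$ leaves
\[
 q'_\mu=c_\mu\cdot\E_i\nabla_zF(x_i,z_i)+O(N^{-1/2}|c_\mu|^2).
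\]
The bounded variable $\E_i\nabla_zF(x_i,z_i)$ tends to $\gamma$ by
Lemma~\ref{l:clt}, hence also in $L^4$, and $\E|c_\mu|^4$ is bounded.
Therefore
$q'\simeq\sum_\tau\gamma_\tau\E_if(\tau)\simeq\sum_\tau\gamma_\tau f(\tau)$,
and Lemma~\ref{l:dual} gives the claim.

For general $F$, choose a smooth compactly supported $F_\varepsilon$ with
$\E[(F-F_\varepsilon)^2(x_*,\eta)]\le\varepsilon^2$. The corresponding
quantities satisfy $\lim\|\varphi-\varphi_\varepsilon\|\le\varepsilon$ by
Lemma~\ref{l:clt}, and $|\gamma-\gamma_\varepsilon|=O(\varepsilon)$. Thus
$\varphi$ is regular, and the claim follows from (\ref{eq:bdd}) as
$\varepsilon\to0$.
\end{proof}

\subsection{Recursion relations}

The limit is a single neuron driven by a centred Gaussian sequence
$\eta(0),\eta(1),\dots$ that is independent of $x_*$ and has covariance
$\Sigma$:
\begin{equation}\label{eq:eff}
\begin{gathered}
 h_*(t)=M(t)+\eta(t),\qquad \sigma_*(t+1)=\g(h_*(t)),\\
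 M(t)=\xi_*m(t)+\alpha\sum_{\tau<t}K(t,\tau)\sigma_*(\tau).
\end{gathered}
\end{equation}
The coefficients are
\begin{equation}\label{eq:coef}
\begin{gathered}
 m(t)=\frac1A\E[\xi_*\sigma_*(t)],\qquad
 C(t,\tau)=\E[\sigma_*(t)\sigma_*(\tau)],\\
 K=(1-G)^{-1},\qquad \Sigma=\alpha KCK^{\mathsf T}.
\end{gathered}
\end{equation}
With the coefficients held fixed, (\ref{eq:eff}) defines functions $S_t$ and
$H_t$ such that $\sigma_*(t)=S_t(x_*,\eta_{<t})$ and
$h_*(t)=H_t(x_*,\eta_{\le t})$. The response $G(t,\tau)$ is zero for
$\tau\ge t$. For $\tau<t$ it is
\begin{equation}\label{eq:G}
 G(t,\tau)=\frac{d}{d\varepsilon}\Big|_{\varepsilon=0}
 \E S_t(x_*,\eta_{<t}+\varepsilon\mathbf 1_\tau)
 =\bigl(\Sigma_{<t}^{-1}\,\E[\eta_{<t}\,\sigma_*(t)]\bigr)_\tau .
\end{equation}
Here $\mathbf 1_\tau$ is a coordinate vector and $\Sigma_{<t}$ is the
covariance of $\eta_{<t}$. The second equality follows by differentiating the
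shifted Gaussian density.

These equations are recursive. The law of $(x_*,\eta_{<t})$ and the functions
$S_0,\dots,S_t$ determine $m$, $C$ and $G$ up to time $t$. Since $K$ is lower
triangular with unit diagonal, they also determine $K$ and $\Sigma$ up to
time $t$, without changing earlier entries. We can then adjoin $\eta(t)$ and
form $h_*(t)$ and $\sigma_*(t+1)$.

The inverse in (\ref{eq:G}) always exists. Indeed $C(0,0)=a_0>0$. Suppose
that $C$, and hence $\Sigma$, is positive definite up to time $t$. Given
$(x_*,\eta_{<t})$, the states $\sigma_*(0),\dots,\sigma_*(t)$ are fixed,
while $h_*(t)$ is Gaussian with a non-random positive variance. So
$\sigma_*(t+1)$ takes each of the values $\pm1$ with positive conditional
probability. It is therefore not a linear combination of the earlier states,
and $C$ is positive definite up to time $t+1$.

This argument also shows that $h_*(t)$ has a continuous, strictly positive
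density $\rho_t$. Moreover each $M(\tau)$ takes finitely many values, so
$S_t$ and $H_t$ are continuous off finitely many hyperplanes
$\{\eta(\tau)=\mathrm{const}\}$. They are thus admissible in
Lemma~\ref{l:clt}. We can now state the result.

\begin{theorem}
For the model of Section~\ref{s:model} and every fixed $t\ge0$, the following
hold as $N\to\infty$.
\begin{enumerate}
\item[\rm(i)] For each neuron $i$, the variables
 $(\xi_i^1,(\sigma_i(\tau),h_i(\tau))_{\tau\le t})$ converge jointly in
 distribution to $(\xi_*,(\sigma_*(\tau),h_*(\tau))_{\tau\le t})$, defined by
 {\rm(\ref{eq:eff})--(\ref{eq:G})}.
\item[\rm(ii)] In probability, $m_\Lambda(t)\to m(t)$ and
 $N^{-1}\sum_i\sigma_i(t)\sigma_i(\tau)\to C(t,\tau)$ for $\tau\le t$. In
 particular $a_\Lambda(t)\to a(t):=C(t,t)$.
\item[\rm(iii)] For each $\mu\ge2$, the residual overlaps
 $(r_\Lambda^\mu(\tau))_{\tau\le t}$ converge in distribution, together with
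 their first and second moments, to a centred Gaussian vector $r_*$ with
 covariance $KCK^{\mathsf T}/A$. In particular $\Var[\eta(t)]=\alpha AD(t)$,
 where $D(t):=\Var[r_*(t)]$.
\end{enumerate}
\end{theorem}

\begin{proof}
Using the non-random kernel $K$, define
\[
 u(t)=\sum_{\tau\le t}K(t,\tau)\,T\sigma(\tau),\qquad z(t)=Tu(t).
\]
Write $S_t(x,z)$ and $H_t(x,z)$ for the neuron vectors obtained by
substituting $(x_i,z_i(0),z_i(1),\dots)$ for $(x_*,\eta)$. We show by
induction on $t$ that (ii) holds up to time $t$ and that
\begin{equation}\label{eq:ind}
 \sigma(\tau)\text{ is regular},\quad \sigma(\tau)\simeq S_\tau(x,z),\quad
 W\sigma(\tau)\simeq u(\tau)\qquad(\tau\le t).
\end{equation}
For $t=0$, statement (ii) is the law of large numbers, and
$W\sigma(0)=T\sigma(0)=u(0)$. Assume the assertion for $t$.

\emph{Residual overlaps.} Apply Lemma~\ref{l:clt} to
$\sigma(0),\dots,\sigma(t)$. It shows that $(u_\mu(\tau))_{\tau\le t}$ has
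bounded fourth moments and converges in distribution to
$\cN(0,KCK^{\mathsf T})$, and that
\[
 \frac1N\sum_\mu u_\mu(\tau)u_\mu(\tau')\to
 \alpha(KCK^{\mathsf T})(\tau,\tau')=\Sigma(\tau,\tau').
\]
For equivariant vectors, $\simeq$ implies that each entry of the difference
tends to zero in $L^2$. So (\ref{eq:field}) and (\ref{eq:ind}) give (iii).
The $u(\tau)$ are regular by Lemma~\ref{l:closed}. Hence Lemmas~\ref{l:clt}
and~\ref{l:feed}(b) apply with $f(\tau)=u(\tau)$, and we use them in this way
from now on.

\emph{Local field.} By (\ref{eq:ind}), (\ref{eq:bdd}) and
Lemma~\ref{l:feed}(a), for $\tau\le t$,
\[
 W^2\sigma(\tau)\simeq Wu(\tau)\simeq
 z(\tau)+\alpha\sum_{\tau'\le\tau}K(\tau,\tau')\sigma(\tau').
\]
Since $K(\tau,\tau)=1$, the term $\tau'=\tau$ cancels the last term of
(\ref{eq:field}) in the limit. With (ii) and (\ref{eq:ind}) we get
$h(\tau)\simeq H_\tau(x,z)$. Lemma~\ref{l:clt} now gives (i).

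\emph{New state.} The states $\sigma_i(t+1)=\g(h_i(t))$ and
$S_{t+1}(x_i,z_i)=\g(H_t(x_i,z_i))$ can differ only if the two arguments
differ by more than $\delta$, or if $h_i(t)$ is within $\delta$ of a
threshold. The first event has vanishing probability. By (i), the second has
limiting probability $O(\delta)$. Letting $\delta\to0$ gives
$\sigma(t+1)\simeq S_{t+1}(x,z)$. Lemma~\ref{l:clt} then yields (ii) at time
$t+1$. By Lemma~\ref{l:feed}(b), (\ref{eq:bdd}) and (\ref{eq:G}), the vector
$\sigma(t+1)$ is regular and
\[
 W\sigma(t+1)\simeq T\sigma(t+1)+\sum_{\tau\le t}G(t+1,\tau)\,u(\tau)=u(t+1),
\]
where the last equality is $K=1+GK$. This completes the induction.
\end{proof}

\section{Evolution equations up to the fourth time step}\label{s:steps}

To compare with \cite{BJS}, put $\tilde r(t)=((1-G)r_*)(t+1)$ and
$\phi=(1-G)\eta$. By (\ref{eq:coef}), $\tilde r(t)\sim\cN(0,a(t+1)/A)$ and
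$\phi(t)\sim\cN(0,\alpha a(t))$. Multiplying
$h_*-\xi_*m+\alpha\sigma_*=\eta+\alpha K\sigma_*$ by $1-G$, we can write the
scheme as
\begin{align}
 r_*(t+1)&=\tilde r(t)+\sum_{\tau\le t}G(t+1,\tau)\,r_*(\tau),
 \label{eq:rrec}\\
 h_*(t+1)&=\xi_*m(t+1)+\phi(t+1)\notag\\
 &\qquad+\sum_{\tau\le t}G(t+1,\tau)
   \bigl[h_*(\tau)-\xi_*m(\tau)+\alpha\sigma_*(\tau)\bigr].
 \label{eq:hrec}
\end{align}
A shift of $\eta(t)$ shifts $h_*(t)$ by the same amount. So (\ref{eq:gain})
and (\ref{eq:G}) give
\begin{equation}\label{eq:chi}
 G(t+1,t)=\chi(t):=\sum_{k=1}^{Q-1}(s_{k+1}-s_k)\,\rho_t(\theta_k)>0 ,
\end{equation}
which is the susceptibility of \cite{BJS}. The recursion relations of that
paper are (\ref{eq:rrec}) and (\ref{eq:hrec}) with only the term $\tau=t$
retained.

\subsection{The first three steps}

The term $M(t)$ contains only states up to time $t-1$, so $h_*(t)$ does not
involve $\eta(t-1)$. Hence $G(t+1,t-1)=0$, as was observed in \cite{BBV}. In
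particular $G(2,0)=0$, and
\begin{align*}
 h_*(0)&=\xi_*m_0+\eta(0),\\
 h_*(1)&=\xi_*m(1)+\alpha\chi(0)\sigma_*(0)+\eta(1),\\
 h_*(2)&=\xi_*m(2)+\alpha\chi(1)\bigl[\sigma_*(1)+\chi(0)\sigma_*(0)\bigr]
         +\eta(2).
\end{align*}
The noise $\eta(t)$ has variance $\alpha AD(t)$, where $D(0)=a_0/A$ and
\begin{align*}
 D(1)&=\frac{a(1)}A+\chi(0)^2D(0)+\frac{2\chi(0)}A\,C(1,0),\\
 D(2)&=\frac{a(2)}A+\chi(1)^2D(1)
       +\frac{2\chi(1)}A\bigl[C(2,1)+\chi(0)C(2,0)\bigr].
\end{align*}
Thus the scheme of \cite{BJS} is exact for the local field and the residual
overlap up to $t=2$, and for the main overlap and the activity up to $t=3$.

\subsection{The fourth step}

The fourth update uses $h_*(3)$. Since $G(2,0)=G(3,1)=0$, its kernel is
\begin{gather*}
 K(3,2)=\chi(2),\qquad K(3,1)=\chi(1)\chi(2),\\
 K(3,0)=\chi(0)\chi(1)\chi(2)+G(3,0).
\end{gather*}
The extra term $G(3,0)$ was identified for $Q=2$ in \cite{BBV}. We check that
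it is always present.

\begin{proposition}
For all parameters allowed in Section~\ref{s:model} one has $G(3,0)>0$, and
the limiting distribution of
\[
 h_i(3)-\xi_i^1m(3)-\alpha\sum_{\tau=0}^2\chi(\tau)\cdots\chi(2)\,
 \sigma_i(\tau)
\]
is not Gaussian. Thus {\rm(\ref{eq:intro})} with the product kernel fails at
$t=3$.
\end{proposition}

\begin{proof}
Put $Y=\xi_*m(2)+\alpha\chi(0)\chi(1)\sigma_*(0)$, so that
\[
 \sigma_*(3)=\g\bigl(Y+\eta(2)+\alpha\chi(1)\,\g(\xi_*m_0+\eta(0))\bigr).
\]
When $\eta(0)$ crosses $\theta_k-\xi_*m_0$ with $\eta(2)=y$, this expression
jumps by
\[
 \psi_k(y)=\g(Y+y+\alpha\chi(1)s_{k+1})-\g(Y+y+\alpha\chi(1)s_k).
\]
By (\ref{eq:chi}), $\psi_k$ is nonnegative, and it is positive on an
interval. The joint density $\pi$ of $(\eta(0),\eta(2))$ is positive
everywhere, so (\ref{eq:G}) gives
\[
 G(3,0)=\sum_{k=1}^{Q-1}\E\int\pi(\theta_k-\xi_*m_0,y)\,\psi_k(y)\,dy>0 .
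\]
By the Theorem, the limit in question is $\eta(3)+\alpha G(3,0)\sigma_*(0)$,
a sum of two independent variables. If it were Gaussian, division of
characteristic functions would make $\sigma_*(0)$ Gaussian. But $\sigma_*(0)$
takes finitely many values and has variance $a_0>0$.
\end{proof}

\section{Concluding remarks}\label{s:end}

We have proved that the local field of the fully connected $Q$-Ising network
has the form (\ref{eq:intro}) at every fixed time, with coefficients given by
(\ref{eq:eff})--(\ref{eq:G}). The Gaussian noise comes from the cavity
operator and the discrete feedback from its adjoint. Every such term is
accounted for by the identity (\ref{eq:key}), including the delayed responses
that first appear in the fourth update.

The argument uses bounded, identically distributed pattern entries and gives
no rate of convergence. In these respects some of the general results cited
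in the Introduction go further. It also says nothing about times that grow
with $N$. In particular, the fixed-point equations of \cite{BJS}, which rest
on an additional stationarity assumption and a Maxwell construction, are not
addressed here.

\end{document}
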